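# On the Gaussian Rate-Distortion-Complexity Tradeoff with Nonlinear Encoders at Rates below the Complexity Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion-complexity (RDC) function of Chai, Xiao and Shi is the least rate compatible with bounds on mean squared error, semantic distance and encoder complexity. Their closed form for a Gaussian semantic source under the squared Wasserstein-2 distance presupposes a linear Gaussian encoder and a Gaussian reconstruction. This paper drops both assumptions for rates strictly below the complexity budget. We prove that the jointly Gaussian code is optimal among all codes, at every blocklength, when the semantic distance budget is at most an explicit $P_0>0$. It is suboptimal, already at blocklength one, when that budget exceeds an explicit $P_1$. The ratio $\sqrt{P_1/P_0}$ is at most $8/5$, and it tends to one as the complexity budget tends to the rate or to infinity. For block encoders that asymptotically attain the least estimation error allowed by their complexity, we determine the tradeoff exactly at every semantic distance. The resulting distortion is within a factor $9/8$ of the optimum over all block codes. The exact value of that unrestricted optimum remains open on an intermediate range of semantic distances.

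## I. Introduction

A semantic communication system conveys a hidden source $S$ that the transmitter sees only through an observation $X$. The transmitter extracts a representation $U$, from which a reconstruction $\hat S$ is produced. Chai, Xiao and Shi [1] charge the first stage a complexity $I(X;U)$ and the second a rate $I(U;\hat S)$. They judge the reconstruction by its distortion and by the distance between the laws of $S$ and $\hat S$.

The main difficulty is that both stages are arbitrary stochastic maps. Theorem 1 of [1] evaluates the Gaussian tradeoff after assuming that the representation is linear and the reconstruction is Gaussian. Whether other codes can do better is left open there.

When the rate is at least the complexity budget, the problem has the same form as perception-constrained source coding with common randomness, which is well studied [5]–[8]. That correspondence fails in the opposite regime, where the representation is richer than the link can carry. To our knowledge, no matching converse was known there for a positive rate, a finite complexity budget and a small positive semantic distance.

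This paper treats that regime. The converse resamples the observation from its posterior given $U$, with noise that is correlated with the decoder's noise, and applies Shannon's bound to the resampled observation. The codes place a Gaussian test channel on top of a quantizer.

For a Gaussian source and rates below the complexity budget, our contributions are the following.

- We prove that the jointly Gaussian code is optimal over all encoders, decoders and blocklengths when the semantic distance budget is at most $P_0$.
- We prove that it is suboptimal at every blocklength above $P_1$. The two thresholds agree up to a universal factor and are asymptotically equal in two limits.
- We solve the block problem, at every semantic distance, for encoders whose estimation error is asymptotically minimal. This class contains the encoder of [1].
- We show that this solution is within a factor $9/8$ of the unrestricted block optimum in distortion. We give explicit ranges where the two coincide and where they differ.

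## II. Background and Preliminaries

### A. The Gaussian RDC Function

Logarithms are natural. Let $\theta_d,\theta_p,\theta_c$ be the budgets for distortion, squared Wasserstein-2 distance and complexity. Let $\gamma\in(0,1]$ be the correlation of the standard Gaussian variables $S$ and $X$. For a rate $R$, put

$$A=e^{-2\theta_c},\quad B=e^{-2R},\quad a=\sqrt{1-A},\quad b=\sqrt{1-B},\quad k=ab,\quad \sigma=1-\sqrt{\theta_p}.$$

The parameter $a$ is called $\rho$ in [1]. The best scalar jointly Gaussian code is

$$U=aX+\sqrt A\,Z_1,\qquad \hat S=\max\{\sigma,\gamma k\}\,(bU+\sqrt B\,Z_2),$$

where $Z_1,Z_2$ are independent standard Gaussian noises. Its distortion is

$$D^{\mathcal G}=1-\gamma^2k^2+(\sigma-\gamma k)_+^2. \tag{1}$$

For $\sigma\ge\gamma k$, solving $D^{\mathcal G}=\theta_d$ for the rate gives

$$R=-\frac12\log\left(1-\Big(\frac{1+\sigma^2-\theta_d}{2\gamma a\sigma}\Big)^2\right), \tag{2}$$

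which is the expression in the second branch of [1, Theorem 1]. The first branch printed there needs correction: at $\theta_p=1$ it assigns finite rates to distortions below the floor $1-\gamma^2a^2$. We therefore use (1) as the benchmark.

### B. Rate-Distortion-Perception Theory

For $\gamma=1$ and $\theta_c=\infty$, the RDC problem is the rate-distortion-perception problem of Blau and Michaeli [2]. Its Gaussian case was solved in [3]. Freirich, Michaeli and Meir [4] showed that an optimal reconstruction interpolates between the conditional mean and a perfectly realistic output. Lemma 1 below is their argument.

For $\gamma=1$ and $R\ge\theta_c$, the two information constraints are those of a code with message rate $\theta_c$ and common randomness rate $R-\theta_c$. Wagner [5] solved the case $\theta_p=0$, by an argument that does not depend on the order of the two budgets. Xie et al. [6] bounded the scalar problem and showed that quantizers can beat Gaussian reconstructions at low rates under weak perception constraints. Qu et al. [7] solved the block problem. Vector sources and Gaussian extremality are studied further in [8], [9]. The finite-budget results of [5]–[9] all have $R\ge\theta_c$, since a common randomness rate cannot be negative.

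### C. Optimal Transport under Information Constraints

We use two classical facts.

**(F1) Shannon's bound [13].** If $X\sim\mathcal N(0,I_n)$ and $I(X;V)\le nR$, then $\frac1n\mathbb E|X-f(V)|^2\ge e^{-2R}$ for every $f$. Quantizers with at most $e^{nR}$ cells approach this bound as $n\to\infty$.

**(F2) The Brenier–McCann theorem [14, Chs. 2 and 4].** Let $Z\sim\mathcal N(0,I_n)$, and let $\mu$ have a density, a finite second moment and finite entropy. There is an almost everywhere invertible map $f$, the gradient of a convex function, with $f(Z)\sim\mu$. Its distributional derivative is a positive semidefinite matrix-valued measure. The density $\nabla_{\rm ac}f$ of its absolutely continuous part satisfies the change-of-variables equation, so that

$$\mathbb E\log\det\nabla_{\rm ac}f(Z)=h(\mu)-h(Z).$$

We call $f$ the Brenier map of $\mu$. These maps can be chosen measurably in a parameter [15, Cor. 5.22].

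Bai, Wu and Özgür [10] combined transport maps with correlated Gaussian inputs, and used the resulting auxiliary coupling in a converse for the relay channel. We borrow that idea. Our Lemma 2 is a version of their transport inequality in which neither conditional law need be Gaussian. Aras and Courtade [11, Cor. 3] prove a closely related entropy power inequality.

Our codes are layered as in successive refinement [16]. At blocklength one they rely on the first-order optimality of low-rate threshold quantizers, due to Marco and Neuhoff [12]. Such quantizers are also used in [6].

## III. System Model and Problem Formulation

### A. System Model

At blocklength $n$, let $X\sim\mathcal N(0,I_n)$ and $S=\gamma X+\sqrt{1-\gamma^2}\,N$, where $N$ is an independent standard Gaussian vector. A *code* is a pair of kernels forming a Markov chain $S\to X\to U\to\hat S$. The representation $U$ takes values in any standard Borel space. For random vectors in $\mathbb R^n$ we write

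$$\langle V,V'\rangle=\tfrac1n\mathbb E[V^{\mathsf T}V'],\qquad \|V\|^2=\langle V,V\rangle.$$

### B. Problem Formulation

A code is *feasible* if

$$
\begin{aligned}
I(U;\hat S)&\le nR &&\text{(Rate)},\\
W_2^2(p_S,p_{\hat S})&\le n\theta_p &&\text{(Semantic distance)},\\
I(X;U)&\le n\theta_c &&\text{(Complexity)}.
\end{aligned}
$$

Let $D_n$ be the infimum of $\|S-\hat S\|^2$ over feasible codes, and let $D_\infty=\inf_nD_n$. Product codes give $D_\infty\le D_n\le D_1\le D^{\mathcal G}$.

The RDC function is the infimum of $I(U;\hat S)/n$ subject to the last two constraints and $\|S-\hat S\|^2\le\theta_d$. For $n=1$ this is the problem posed in [1].

The *excess error* of an encoder is

$$\zeta=\|X-\mathbb E[X|U]\|^2-A,$$

which is nonnegative by (F1). A sequence of feasible codes, of any blocklengths, is *efficient* if $\zeta\to0$. Let $D_{\rm eff}$ be the infimum of the limiting distortions of efficient sequences. The linear encoder of [1] has $\zeta=0$.

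## IV. RDC for Gaussian Semantic Sources

### A. Optimality of the Jointly Gaussian Code

For $0<R<\theta_c<\infty$, define

$$\kappa=\frac ba,\qquad \lambda=\kappa\sqrt{\frac AB},$$

so that $0<\lambda<\kappa<1$. Set

$$\Gamma_0=\frac{(\kappa+\lambda)^2}{\kappa(1-\lambda^2)^2},\qquad \Gamma_1=\frac{(\kappa+\lambda^2)^2}{\kappa(1-\lambda^2)^2},\qquad P_i=\left(\frac{1-\gamma k}{1-\gamma k+\gamma\Gamma_i}\right)^2\quad(i=0,1).$$

**Theorem 1.** *Let $0<R<\theta_c<\infty$ and $\gamma\in(0,1]$.*

*(a) If $0\le\theta_p\le P_0$, then $D_n=D^{\mathcal G}=1+\sigma^2-2\gamma\sigma k$ for every $n$. At this distortion, the RDC function over all codes of blocklength $n$ is given by (2).*

*(b) If $\theta_p>P_1$, then $D_n<D^{\mathcal G}$ for every $n$.*

*(c) The thresholds satisfy $1\le\sqrt{P_1/P_0}\le\min\{8/5,\ 1+3\lambda(1-\lambda)\}$.*

*Proof:* See Appendix A.

Part (c) gives exact asymptotics at both ends of the regime. Fix $R$ and $\gamma$. As $\theta_c\downarrow R$ we have $\lambda\to1$, and

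$$\sqrt{P_0}\sim\sqrt{P_1}\sim\frac{1-\gamma b^2}{\gamma b^4}\,(\theta_c-R)^2.$$

As $\theta_c\to\infty$ we have $\lambda\to0$, and both square roots tend to $1-\gamma b$. This is the whole range in which the semantic constraint is active, in agreement with [3] for $\gamma=1$.

For $\theta_p<P_0$, the linear assumption of [1] becomes a conclusion. By (7) and (13) below, every optimal code has $\zeta=0$. The equality case of the Gaussian maximum entropy bound then makes $X-\mathbb E[X|U]$ an $\mathcal N(0,AI_n)$ vector independent of $U$.

### B. The Tradeoff at Every Semantic Distance

Let $\phi(z)=(\sqrt{z_+}-\sqrt{\theta_p})_+^2$ and

$$\Phi(w,r)=1-\gamma^2w+\phi(1+\gamma^2w-2\gamma r). \tag{3}$$

For $t\in[B,1]$, put

$$w_t=1-A-B+\frac{AB}t,\qquad r_t=1-t+\sqrt{(t-A)(t-B)}, \tag{4}$$

and define

$$D^\star=\min_{B\le t\le1}\Phi(w_t,r_t),\qquad P_2=1-\gamma(2-\gamma)b^2. \tag{5}$$

**Theorem 2.** *Let $0<R<\theta_c<\infty$, $\gamma\in(0,1]$ and $\theta_p\ge0$.*

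*(a) $D_{\rm eff}=D^\star$. Moreover, $D^\star=D^{\mathcal G}$ if and only if $\theta_p\le P_1$.*

*(b) Every feasible code, of any blocklength, satisfies*

$$\|S-\hat S\|^2\ge D^\star-\gamma^2\min\left\{\frac{b\,\zeta}{a-b},\ \frac B8\right\}.$$

*Furthermore, $\frac89D^\star\le D_\infty\le D^\star$.*

*(c) If $\theta_p\le P_0$ or $\theta_p\ge P_2$, then $D_\infty=D^\star$. If $P_1\le\theta_p<P_2$, then $D_\infty<D^\star$.*

*Proof:* See Appendix B.

The parameter $t$ is the distortion of a first-layer quantizer whose index reaches the decoder intact. The choice $t=1$ omits this layer and gives $\Phi(k^2,k)=D^{\mathcal G}$. The choice $t=B$ spends the whole rate on it.

The function $\Phi$ also shows why the order of the budgets matters. Its argument $w$ measures how well the decoder can estimate $X$, and $r$ measures how well a perfectly realistic output correlates with $X$. Elementary bounds give $w\le\min\{a^2,b^2\}$ and $r\le k$. For $R\ge\theta_c$ and $\gamma=1$, the resulting value $\Phi(a^2,k)$ is the achievable distortion of [7, Theorem 2]. For $R<\theta_c$ the two bounds cannot be met together, and our converses quantify the conflict.

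At $\theta_p=P_1$, Theorem 2 gives $D_\infty<D^{\mathcal G}$. Hence $P_0$ cannot be replaced by $P_1$ in Theorem 1(a).

## V. Numerical Results

The table evaluates the thresholds for $\gamma=1$ and a rate of half a bit. The last column is the value of $\sqrt{\theta_p}$ at which the semantic constraint becomes inactive for the jointly Gaussian code.

| Complexity (bits) | $\sqrt{P_0}$ | $\sqrt{P_1}$ | $1-k$ |
|---|---|---|---|
| 1 | 0.068 | 0.096 | 0.388 |
| 2 | 0.170 | 0.240 | 0.315 |
| 4 | 0.258 | 0.290 | 0.294 |

In the first row, take $\sqrt{\theta_p}=0.3$. The jointly Gaussian code has distortion $0.633$, and the quantizer alone has $0.666$. The two-layer code with $t=0.6$ approaches $0.596$.

## VI. Conclusion

For Gaussian semantic sources at rates below the complexity budget, the jointly Gaussian code is optimal over all codes when $\theta_p\le P_0$ and suboptimal when $\theta_p>P_1$. Two-layer codes attain the exact tradeoff among efficient sequences, and come within a factor $9/8$ of the unrestricted optimum. We have not determined $D_\infty$ for $P_0<\theta_p<P_2$, nor $D_1$ for $\theta_p>P_0$. In particular, we do not know whether $D_1=D^{\mathcal G}$ on all of $[0,P_1]$.

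## Appendix A: Proof of Theorem 1

### 1) Reduction to two moments

A *chain* is a Markov chain $S\to X\to U\to Y$ with $I(X;U)\le n\theta_c$ and $I(U;Y)\le nR$, together with a function $G$ of $Y$ whose law is $\mathcal N(0,I_n)$. For a chain, put

$$M=\mathbb E[X|U],\qquad W=\mathbb E[X|Y]=\mathbb E[M|Y],$$

$$w=\|W\|^2,\qquad r=\langle X,G\rangle=\langle M,G\rangle=\langle W,G\rangle,\qquad \delta=2(k-r).$$

**Lemma 1.** *Every feasible code yields a chain with the same encoder such that $\|S-\hat S\|^2\ge\Phi(w,r)$. Every chain yields a feasible code with the same encoder and distortion $\Phi(w,r)$.*

*Proof:* Given a code, generate $G$ from $\hat S$ alone through an optimal coupling with $\mathcal N(0,I_n)$, and let $Y=(\hat S,G)$. Then $I(U;Y)=I(U;\hat S)$. Since $\mathbb E[S|Y]=\gamma W$,

$$\|S-\hat S\|^2=1-\gamma^2w+\|\gamma W-\hat S\|^2.$$

Also $\|\gamma W-\hat S\|\ge(\|\gamma W-G\|-\sqrt{\theta_p})_+$, which proves the first claim. Given a chain, let $\hat S$ be the point nearest to $\gamma W$, on the segment from $\gamma W$ to $G$, with $\|\hat S-G\|\le\sqrt{\theta_p}$. This code is feasible and gives equality. ∎

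The function $\phi$ is convex with slopes in $[0,1]$, and $\phi'(z)=(1-\sqrt{\theta_p/z})_+$ for $z>0$. Thus $\Phi$ is Lipschitz and nonincreasing in each argument, with

$$\partial_w\Phi=-\gamma^2(1-\phi'),\qquad \partial_r\Phi=-2\gamma\phi'. \tag{6}$$

By (F1), $\|X-W\|^2\ge B$, and $\|G-cM\|^2\ge B$ for every constant $c$. Since $\|M\|^2=a^2-\zeta$, we have $\|G-\kappa M\|^2=B+\kappa\delta-\kappa^2\zeta$. Taking $c=\kappa$ and $c=1$, we obtain

$$w\le b^2,\qquad 0\le\kappa\zeta\le\delta,\qquad \zeta\le2-2r-A-B. \tag{7}$$

### 2) A covariance inequality

Standard Gaussian vectors $Z,Z'$ are *$\tau$-correlated* if $Z'=\tau Z+\sqrt{1-\tau^2}Z''$ for a standard Gaussian $Z''$ independent of $Z$. Define $\mathcal O_\tau f(z)=\mathbb Ef(\tau z+\sqrt{1-\tau^2}Z'')$. This operator multiplies the degree-$j$ Hermite component $f^{(j)}$ of $f$ by $\tau^j$.

**Lemma 2.** *Let $X$ and $G$ be standard Gaussian vectors with $I(X;V),I(G;V)<\infty$. Let $f_v,g_v$ be the Brenier maps of their conditional laws given $V=v$. If $(Z,Z')$ is $\tau$-correlated and independent of $V$, with $0\le\tau<1$, then*

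$$\big\langle f_V(Z')-\mathbb E[X|V],\,g_V(Z)\big\rangle\ge\tau\exp\left(-\frac{I(X;V)+I(G;V)}n\right).$$

*Proof:* For almost every $v$, both conditional laws satisfy the hypotheses of (F2). Fix such a $v$ and drop the subscript.

For $0<s<1$, let $F_s=s^{-1}\nabla\mathcal O_sf$ and $\tilde F_s=s^{-1}\nabla\mathcal O_sg$. Integration by parts, valid because $f$ is square integrable under the Gaussian law, expresses $F_s$ as the integral of the Gaussian kernel against the distributional derivative of $f$. The singular part of that derivative is positive semidefinite, so $F_s\succeq\mathcal O_s(\nabla_{\rm ac}f)$. Monotonicity and concavity of $\log\det$, with (F2), give

$$\mathbb E\log\det F_s(Z)\ge h(X|V=v)-h(X).$$

The analogous bound holds for $\tilde F_s$.

Let $\psi(x)=\sum_{j\ge1}x^j\,\mathbb E[f^{(j)}(Z)^{\mathsf T}g^{(j)}(Z)]$. The Hermite expansion gives $\psi'(s^2)=\mathbb E\operatorname{tr}(F_s\tilde F_s)$. Positive semidefinite matrices satisfy $\operatorname{tr}(F\tilde F)\ge n(\det F\det\tilde F)^{1/n}$. By Jensen's inequality,

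$$\psi'(s^2)\ge n\exp\left(\frac{h(X|V=v)-h(X)+h(G|V=v)-h(G)}n\right).$$

Given $V=v$, the inner product in the lemma equals $\psi(\tau)/n$. Integrate $\psi'$ from $0$ to $\tau$, average over $v$, and apply Jensen's inequality again. ∎

### 3) Resampling the observation

**Lemma 3.** *For every chain and every $\tau\in(0,1)$, there is a random vector $T$ with $\mathbb E[T|U]=0$ such that*

$$\|T\|^2\le\tau^2(A+\zeta),\qquad \langle T,G\rangle\ge\tau\sqrt{AB},\qquad \|\mathbb E[M+T|Y]\|^2\le1-B(1-\tau^2).$$

*Proof:* Let $f_u,g_u$ be the Brenier maps of $p_{X|U=u}$ and $p_{G|U=u}$. The vector $Z=g_U^{-1}(G)$ is standard Gaussian and independent of $U$. With $Z''$ a standard Gaussian vector independent of everything else, set

$$Z'=\tau Z+\sqrt{1-\tau^2}Z'',\qquad X'=f_U(Z'),\qquad T=\mathbb E[X'|U,Y]-M=\mathcal O_\tau f_U(Z)-M.$$

Then $(U,X')$ has the law of $(U,X)$, and $\mathbb E[T|U]=0$. The first bound holds because $\mathcal O_\tau$ contracts centered functions by the factor $\tau$. The second is Lemma 2 with $V=U$.

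For the third, note that $Y\to Z\to Z'$ is a Markov chain given $U$. Hence

$$I(X';Y)\le I(U;Y)+I(Z';Y|U)\le nR-\tfrac n2\log(1-\tau^2).$$

Now apply (F1) to $X'$ and its estimate $\mathbb E[X'|Y]=\mathbb E[M+T|Y]$. ∎

### 4) Proof of part (a)

The definitions give

$$
\begin{gathered}
\lambda\sqrt{AB}=\kappa A,\qquad B(1-\lambda^2)=1-\kappa^2,\qquad k+\kappa A=\kappa,\\
\kappa^2-\lambda^2=\kappa k(1-\lambda^2),\qquad B+\kappa A=(1+\kappa)(1-k),
\end{gathered}\tag{8}
$$

and consequently

$$\Gamma_1-k=\frac{\lambda^2(1+\kappa)^2}{\kappa(1-\lambda^2)^2}=\frac{kAB}{(a-b)^2}>0. \tag{9}
$$

In particular, $\sqrt{P_0}\le\sqrt{P_1}<1-\gamma k$.

Apply Lemma 3 with $\tau=\lambda$, and let $W'=\mathbb E[M+T|Y]$. By (8), $\|W'\|^2\le\kappa^2$ and $\langle W',G\rangle\ge r+\kappa A=\kappa-\delta/2$. Therefore

$$\|W'-\kappa G\|^2\le\kappa\delta. \tag{10}$$

Let $K=T-\frac{\lambda^2}\kappa(G-\kappa M)$. Using $\langle T,M\rangle=0$ and $\lambda^2B=\kappa^2A$,

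$$
\begin{aligned}
\|K\|^2&\le\lambda^2(A+\zeta)-2\lambda^2A+\frac{\lambda^4}{\kappa^2}(B+\kappa\delta-\kappa^2\zeta)\\
&=\frac{\lambda^4}\kappa\delta+\lambda^2(1-\lambda^2)\zeta.
\end{aligned}\tag{11}
$$

By (8), $M+T-\kappa G=(1-\lambda^2)(M-kG)+K$. Taking conditional expectations given $Y$ and using (10) and (11), we get

$$(1-\lambda^2)\|W-kG\|\le\sqrt{\kappa\delta}+\sqrt{\frac{\lambda^4}\kappa\delta+\lambda^2(1-\lambda^2)\zeta}. \tag{12}$$

Since $\zeta\le\delta/\kappa$ by (7), this yields $\|W-kG\|^2\le\Gamma_0\delta$. Hence

$$w-k^2=\|W-kG\|^2-k\delta\le(\Gamma_0-k)\delta.$$

Suppose that $\sqrt{\theta_p}\le1-\gamma k$, and let $\eta=1-\sqrt{\theta_p}/(1-\gamma k)$ be the slope of $\phi$ at $(1-\gamma k)^2$. By convexity,

$$
\begin{aligned}
\Phi(w,r)-D^{\mathcal G}&\ge\gamma\eta\delta-\gamma^2(1-\eta)(w-k^2)\\
&\ge\gamma\delta\big[1-(1-\eta)(1-\gamma k+\gamma\Gamma_0)\big]=\gamma\delta\big(1-\sqrt{\theta_p/P_0}\big).
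\end{aligned}\tag{13}
$$

With Lemma 1, this proves $D_n=D^{\mathcal G}$ for $\theta_p\le P_0$.

Both $k$ and $\Gamma_0=\kappa(1+\sqrt{A/B})^2/(1-\lambda^2)^2$ increase with $R$, so $P_0$ decreases with $R$. The result therefore applies at every smaller positive rate, where the optimal distortion $1+\sigma^2-2\gamma\sigma k$ is strictly larger. Thus $R$ is the least rate, which gives (2).

### 5) Two-layer codes and proof of part (b)

For $A\le B\le t\le1$, put $a_t=\sqrt{1-A/t}$, $b_t=\sqrt{1-B/t}$ and $k_t=a_tb_t$. Then (4) reads $w_t=1-t+tk_t^2$ and $r_t=1-t+tk_t$.

**Lemma 4.** *Let $R\le\theta_c$. Let $J$ be a finite-valued function of $X$ with $t:=e^{-2H(J)/n}\ge B$, and let $\epsilon=\|X-\mathbb E[X|J]\|^2-t$. There is a chain with $w\ge w_t-\epsilon$, $r\ge r_t-\epsilon$ and $\zeta\le\epsilon$.*

*Proof:* Let $Q=\mathbb E[X|J]$, so that $\|Q\|^2=1-t-\epsilon$. Let $f_j$ be the Brenier map of $p_{X|J=j}$. Then $Z_0=f_J^{-1}(X)$ is standard Gaussian and independent of $J$. Using fresh noises, let $Z_1$ be $a_t$-correlated with $Z_0$, and let $Z_2$ be $b_t$-correlated with $Z_1$. Define

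$$U=(J,Z_1),\qquad Y=(J,Z_2),\qquad G=f_J(Z_2).$$

The vector $G$ is standard Gaussian. Also $I(X;U)=H(J)+I(Z_0;Z_1)=n\theta_c$ and $I(U;Y)=H(J)+I(Z_1;Z_2)=nR$.

Apply Lemma 2 with $V=J$, first with $g_j=f_j$ and then with $g_j$ the identity. This gives

$$\langle X-Q,G\rangle\ge tk_t,\qquad \langle X,Z_2\rangle\ge\sqrt t\,k_t,\qquad \langle X,Z_1\rangle\ge\sqrt t\,a_t.$$

The first bound gives $r\ge\|Q\|^2+tk_t$. Projecting $X$ on the orthogonal pairs $(Q,Z_2)$ and $(Q,Z_1)$ gives $w\ge\|Q\|^2+tk_t^2$ and $\|M\|^2\ge\|Q\|^2+ta_t^2=a^2-\epsilon$. ∎

For $t>B$, the derivatives of (4) are

$$\dot w_t=-\frac{AB}{t^2},\qquad \dot r_t=\frac{(a_t-b_t)^2}{2k_t}. \tag{14}$$

Together with (6) and (9), they give

$$\frac{d}{dt}\Phi(w_t,r_t)\Big|_{t=1}=\frac{\gamma(a-b)^2}k\left(\frac{\min\{\sqrt{\theta_p},\,1-\gamma k\}}{\sqrt{P_1}}-1\right). \tag{15}$$

This is positive when $\theta_p>P_1$.

Take $n=1$ and $J=\mathbf 1\{X>x\}$, and let $p=\Pr(X>x)$. As $x\to\infty$, the Gaussian tail estimate $p\sim e^{-x^2/2}/(x\sqrt{2\pi})$ gives

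$$1-t\sim2H(J)\sim px^2,\qquad \|Q\|^2=\frac{e^{-x^2}}{2\pi p(1-p)}\sim px^2.$$

So $\epsilon=o(1-t)$. Lemmas 1 and 4 give $D_1\le\Phi(w_t,r_t)+o(1-t)$, which by (15) is below $D^{\mathcal G}$ for large $x$. Since $D_n\le D_1$, part (b) follows.

### 6) Proof of part (c)

Using $\gamma\le1$, then (9), then $\kappa\ge\lambda$,

$$
\begin{aligned}
0\le\sqrt{\frac{P_1}{P_0}}-1\le\frac{\Gamma_0-\Gamma_1}{1-k+\Gamma_1}&=\frac{\lambda(1-\lambda)(2\kappa+\lambda+\lambda^2)}{(\kappa+\lambda^2)(1+\kappa\lambda^2)}\\
&\le\lambda(1-\lambda)+\frac{2\lambda(1-\lambda)}{1+\lambda}.
\end{aligned}
$$

The last expression is at most $3\lambda(1-\lambda)$. It is also at most $\frac14+2(3-2\sqrt2)<\frac35$. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Whenever $t\in(B,1]$ is fixed in this appendix, we write $\kappa=b_t/a_t$ and $\lambda=\kappa\sqrt{A/B}$. The identities (8) and (9) then hold with $(A,B,a,b,k)$ replaced by $(A/t,B/t,a_t,b_t,k_t)$.

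### 1) The converse in part (b)

Take the chain supplied by Lemma 1. By (7), $r\le k=r_1$ and $w\le b^2=w_B$. If $r\le b^2=r_B$, then $\Phi(w,r)\ge\Phi(w_B,r_B)\ge D^\star$, and we are done.

Otherwise $r=r_t$ for some $t\in(B,1]$. By (6), it suffices to prove

$$w-w_t\le\min\left\{\frac{b\,\zeta}{a-b},\ \frac B8\right\}. \tag{16}$$

Apply Lemma 3 with $\tau=\lambda$. The vectors $V_1=M-W$ and $V_2=W-G$ are orthogonal, and

$$\|V_1\|^2=1-A-\zeta-w,\qquad \|V_2\|^2=1+w-2r,\qquad \langle T,V_1+V_2\rangle\le-\kappa A.$$

For a constant $c$, the vector $L=W-cV_2$ is a function of $Y$. The last bound in Lemma 3 therefore implies $2\langle M+T,L\rangle-\|L\|^2\le1-B+\kappa^2A$. Since $1=A+\zeta+\|M\|^2$ and $\langle T,M\rangle=0$, this is equivalent to

$$B-\kappa^2A\le A+\zeta+\|V_1\|^2+c^2\|V_2\|^2+2\langle T,V_1+cV_2\rangle.$$

Let $m=\kappa A/B=\lambda^2/\kappa$. Write $V_1+cV_2=(1+\kappa)(V_1+V_2)-\Xi$, where $\Xi=\kappa V_1+(1+\kappa-c)V_2$. We have

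$$-2\langle T,\Xi\rangle\le\frac{\|T\|^2}m+m\|\Xi\|^2\le\kappa(A+\zeta)+m\|\Xi\|^2.$$

Substituting, and choosing $c=m(1+\kappa)/(1+m)$, we obtain

$$(1+m\kappa^2)(1-A-\zeta-w)+\frac{m(1+\kappa)^2}{1+m}(1+w-2r)+(1+\kappa)\zeta\ge B-A+\kappa(1+\kappa)A. \tag{17}$$

By (8), $1+m=t(1+\kappa)(1-k_t)/B$ and $1-m\kappa=t(1-\kappa^2)/B$. Also $1-A-w_t=Ba_t^2$ and $1+w_t-2r_t=t(1-k_t)^2$. At $(w,r,\zeta)=(w_t,r_t,0)$, the first two terms of (17) are therefore

$$B-A+\kappa(1+\kappa)Ak_t\qquad\text{and}\qquad \kappa(1+\kappa)A(1-k_t),$$

so (17) is an equality at that point.

The left side of (17) is affine. The coefficient of $w$ is $-(1-m\kappa)^2/(1+m)$, and that of $\zeta$ is $\kappa(1-m\kappa)$. Since $r=r_t$, it follows that

$$w-w_t\le\frac{\kappa(1+m)}{1-m\kappa}\,\zeta=\frac{\kappa(1-k_t)}{1-\kappa}\,\zeta. \tag{18}$$

As $\kappa^2=(t-B)/(t-A)\le b^2/a^2$, this proves the first bound in (16).

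For the second, (7) gives $\zeta\le t(a_t-b_t)^2$ and $w-w_t\le b^2-w_t=tb_t^2(1-a_t^2)$. With (18) and $t=B/(1-b_t^2)$, we get

$$w-w_t\le\frac{Bb_t}{1-b_t^2}\min\big\{(a_t-b_t)(1-a_tb_t),\ b_t(1-a_t^2)\big\}.$$

For fixed $b_t$, the first entry increases in $a_t\in[b_t,1]$ and the second decreases. They meet at $a_t=2b_t/(1+b_t^2)$. Hence

$$w-w_t\le B\,\frac{b_t^2(1-b_t^2)}{(1+b_t^2)^2}\le\frac B8,$$

where the last step is $(1-3b_t^2)^2\ge0$. This proves (16).

### 2) Part (a) and the rest of part (b)

Letting $\zeta\to0$ in the converse gives $D_{\rm eff}\ge D^\star$. Let $t^*$ attain the minimum in (5). By (F1), there are quantizers for which the parameters of Lemma 4 satisfy $t\ge t^*$, $t\to t^*$ and $\epsilon\to0$. Lemmas 4 and 1 turn them into an efficient sequence, so $D_\infty\le D_{\rm eff}=D^\star$.

If $\theta_p>P_1$, then $D^\star<D^{\mathcal G}$ by (15). Suppose that $\theta_p\le P_1$. Along an efficient sequence, (12) gives $\|W-kG\|^2\le\Gamma_1\delta+o(1)$, because $\delta$ is bounded. Repeating (13) with $\Gamma_1$ in place of $\Gamma_0$ gives $D^\star=D_{\rm eff}\ge D^{\mathcal G}$. The choice $t=1$ gives the reverse inequality.

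Finally, $w\le b^2$ implies $D_\infty\ge1-\gamma^2b^2\ge\gamma^2B$. Hence $D^\star\le D_\infty+\gamma^2B/8\le\frac98D_\infty$.

### 3) Part (c)

For $\theta_p\le P_0$, Theorem 1(a) gives $D_\infty=D^{\mathcal G}=D^\star$. For $\theta_p\ge P_2$, we have $D^\star\le\Phi(b^2,b^2)=1-\gamma^2b^2\le D_\infty$.

Now let $P_1\le\theta_p<P_2$, and let $t$ attain the minimum in (5). Since $\theta_p>0$, the function $\Phi$ is continuously differentiable and $\partial_w\Phi<0$.

At the endpoint $B$ we have $\partial_r\Phi<0$, while (14) shows that $\dot r\to+\infty$ and $\dot w$ stays bounded there. So $t>B$. Since (15) is nonnegative, $t$ is a stationary point even if $t=1$. Thus $\nabla\Phi(w_t,r_t)$ is a negative multiple of $(1,\beta)$, where $\beta=-\dot w_t/\dot r_t$. With $u=\lambda^2$, equations (9) and (14) give

$$\beta=\frac{2u(1+\kappa)^2}{\kappa(1-u)^2},\qquad k_t+\frac\beta2=\frac{(\kappa+u)^2}{\kappa(1-u)^2}.$$

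Hold $\beta$ fixed, and regard $F=(1-w_t)+\beta(1-r_t)$ as a function of $(t,A,B)$. It is homogeneous of degree one. At the chosen point,

$$\partial_tF=0,\qquad B\,\partial_BF=\frac B\kappa\Big(k_t+\frac\beta2\Big),\qquad A\,\partial_AF=u\,B\,\partial_BF.$$

Euler's identity gives $F=(1+u)B\,\partial_BF$. Put $d=F/(1+\beta)$. This is an average of $1-w_t$ and $1-r_t$, so it lies in $(0,1)$, and

$$\frac dB=\frac{(1+u)(\kappa+u)^2}{\kappa\,[\kappa(1-u)^2+2u(1+\kappa)^2]}. \tag{19}$$

We now time-share. On a small rational fraction $\nu$ of the coordinates, use Lemma 4 with $(t,A,B)$ replaced by $(d,d,d)$. On the rest, use it with $(t,A_\nu,B_\nu)$, where

$$A_\nu^{1-\nu}d^\nu=A,\qquad B_\nu^{1-\nu}d^\nu=B.$$

For small $\nu$ we have $A_\nu<B_\nu<t$. The concatenated chain meets both information constraints, and its moments $w,r$ are the weighted averages of those of the two parts.

By (F1) and Lemma 1, $D_\infty\le\Phi(\bar w,\bar r)$, where

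$$\bar w=\nu(1-d)+(1-\nu)\,w_t(A_\nu,B_\nu),\qquad \bar r=\nu(1-d)+(1-\nu)\,r_t(A_\nu,B_\nu).$$

At $\nu=0$ this bound equals $D^\star$. Since $(1+\beta)d=F$ and $B/A=\kappa^2/u$,

$$\frac{d}{d\nu}(\bar w+\beta\bar r)\Big|_{\nu=0}=A\,\partial_AF\,\log\frac dA+B\,\partial_BF\,\log\frac dB=F\,\Theta,$$

where

$$\Theta=\log\frac dB+\frac u{1+u}\log\frac{\kappa^2}u.$$

Use (19) to regard $\Theta$ as a function of $\kappa$ for fixed $u$. It vanishes at $\kappa=\sqrt u$, and

$$\frac{\partial\Theta}{\partial\kappa}=\frac{2u(1-u)(1-\kappa)(\kappa^2-u)}{(1+u)\,\kappa\,(\kappa+u)\,[\kappa(1-u)^2+2u(1+\kappa)^2]}>0\qquad(\sqrt u<\kappa<1).$$

Because $\sqrt u=\lambda<\kappa<1$, we have $\Theta>0$. Therefore $\Phi(\bar w,\bar r)<D^\star$ for small $\nu>0$. This completes the proof of Theorem 2. ∎

## References

[1] J. Chai, Y. Xiao, and G. Shi, "On the rate-distortion-complexity tradeoff for semantic communication," arXiv:2602.14481, 2026.

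[2] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[3] G. Zhang, J. Qian, J. Chen, and A. Khisti, "Universal rate-distortion-perception representations for lossy compression," in *Proc. NeurIPS*, 2021.

[4] D. Freirich, T. Michaeli, and R. Meir, "A theory of the distortion-perception tradeoff in Wasserstein space," in *Proc. NeurIPS*, 2021.

[5] A. B. Wagner, "The rate-distortion-perception tradeoff: The role of common randomness," arXiv:2202.04147, 2022.

[6] L. Xie, L. Li, J. Chen, L. Yu, and Z. Zhang, "Gaussian rate-distortion-perception coding and entropy-constrained scalar quantization," arXiv:2409.02388, 2024.

[7] X. Qu, J. Chen, L. Yu, and X. Xu, "Rate-distortion-perception theory for the quadratic Wasserstein space," arXiv:2504.17236, 2025.

[8] W. Wang, S. Shao, R. Li, J. Qian, J. Chen, and B. Xia, "Rate-distortion-perception tradeoff for vector Gaussian sources with limited common randomness: Exact characterization and approximate universality," arXiv:2611.04693, 2026.

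[9] J. Zou, J. Chen, A. Özgür, and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041, 2026.

[10] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249, 2020.

[11] E. Aras and T. A. Courtade, "Entropy inequalities and Gaussian comparisons," arXiv:2206.14182, 2022.

[12] D. Marco and D. L. Neuhoff, "Low-resolution scalar quantization for Gaussian sources and squared error," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[14] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[15] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[16] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, 1991.
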